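# Exact Populations for Empirical Probabilities in Monadic Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the counts reported for a sample can be exactly true of the individuals in it. Fix $k\ge2$, and consider the counts of all conjunctions of at most $k$ out of $n$ unary predicates, with $n$ large. The linear relaxation of the consistency problem lets each individual be a probability distribution over types. We prove that this relaxation is exact once $n^{k-1/2}(\ln n)^{k+7}$ of the distributions are uniform, whatever the size of the sample. Every integer table with the right total that is close to the expected counts is then attained by an actual population. We also prove that $c\,n^{k-1/2}/\sqrt{\ln n}$ such spare individuals do not suffice, however they are chosen, where $c>0$ depends only on $k$. Thus the exponent $k-1/2$ is optimal.

## 1 Introduction

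Ng and Subrahmanian [19] interpret a statement such as "between 40% and 45% of monk seals are female" as a constraint on a finite population. They reduce consistency to integer programming, with one variable for each of the $2^n$ types of individual. They also observe that the individuals named in a database may be too few to carry its statistics. For this reason they leave Herbrand interpretations and admit domains of any finite size.

When the size is free, integrality is a minor matter, because a rational solution can be multiplied by a common denominator. But empirical probabilities come from a particular sample, and a sample cannot be multiplied. Its reported counts may all be integers, and may pass the linear programming test, while no population has them.

The aim of this paper is to measure the gap between that test and the existence of a population. We ask how many spare individuals, about whom nothing is assumed, are needed to close it. For statistics that involve at most $k$ predicates at a time, the answer is $n^{k-1/2}$, up to logarithmic factors. This is independent of the size of the sample. It is also smaller than the number of counts to be matched, which has order $n^k$. We know of no earlier bound better than the $O(n^{2k})$ given by an elementary argument (cf. Section 7).

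Our first contribution is the upper bound (Theorem 1). The population it provides also respects whatever is known about each of the other individuals. Our second contribution is a lower bound with the same exponent (Theorem 2). Our third contribution consists of three consequences. They concern Herbrand models of programs with ground contexts, the sizes of populations with prescribed frequencies, and isometric embeddings in hypercubes.

## 2 Empirical Programs and Their Tables

Let $A_1,\dots,A_n$ be unary predicate symbols. Throughout, $k\ge2$ is fixed, $n$ is sufficiently large in terms of $k$, and $\ell=\ln n$. Implied constants, and positive constants denoted by $c$, depend only on $k$. A quantity is *negligible* if it is $O(e^{-c\ell^2})$.

**Definition 1** A *type* is a vector $x\in\{-1,1\}^n$, where $x_j=1$ means that $A_j$ holds. A *population* is a finite sequence of types. A *table* assigns a real number $t(S)$ to each $S\subseteq[n]$ with $|S|\le k$. Its *size* is $t(\emptyset)$, and it is *integral* if all its entries are integers. In the table of a population, $t(S)$ is the number of members satisfying $\bigwedge_{j\in S}A_j$. □

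Following [19], an *empirical program* $\langle C,E\rangle$ has a context $C$ of ordinary clauses and a set $E$ of empirical clauses
$$[a,b]\;F(X)\leftarrow G(X),$$
where $F$ and $G$ are Boolean combinations of predicate symbols. Such a clause holds if $a\|G\|\le\|F\wedge G\|\le b\|G\|$, where $\|\cdot\|$ counts individuals. If it mentions at most $k$ predicate symbols, then by inclusion and exclusion it is a pair of linear inequalities on the table. A *Herbrand model* is a model whose individuals are exactly the constants of the language.

**Definition 2** A *fractional population* of size $N$ is a sequence $\nu=(\nu_1,\dots,\nu_N)$ of probability distributions on types. Its table $t_\nu$ consists of the expected counts. A member $\nu_i$ is *blank* if it is uniform on all $2^n$ types. A *selection* from $\nu$ is a population $(x_1,\dots,x_N)$ with $\nu_i(x_i)>0$ for every $i$. □

The tables of fractional populations are exactly the tables of integer size that pass the linear programming test.

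**Example 1** Take four seals and four predicates, with $k=2$. Suppose each predicate is reported to hold for two seals, and each pair of predicates for one. This integral table is the table of four blank members. Yet no population has it: the four columns of signs and the all-ones column would be five orthogonal vectors in $\mathbb R^4$. □

Our first theorem says that such failures stop once there are enough blank members.

**Theorem 1** Fix $k\ge2$ and let $n$ be sufficiently large. Let $\nu$ be a fractional population of size $N$ with at least $n^{k-1/2}\ell^{\,k+7}$ blank members. Let $t$ be an integral table of size $N$ such that
$$|t(S)-t_\nu(S)|\le n^{(k-1)/2}\quad\text{for all } S.$$
Then $t$ is the table of a selection from $\nu$. □

In particular, if the expected counts are integers, some selection has exactly those counts. The exponent cannot be lowered, even if the blank members are replaced by specially designed ones.

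**Theorem 2** Fix $k\ge2$. There is $c>0$ such that the following holds for sufficiently large $n$. Let $\mu$ be any fractional population of size $R\le c\,n^{k-1/2}/\sqrt\ell$, and let $N\ge2n^k$. Then $\mu$ extends to a fractional population of size $N$ whose table $t$ is integral, but such that no population, of any size, agrees with $t$ on all nonempty sets. □

Theorem 1 is proved in Sections 3 and 4, and Theorem 2 in Section 5.

## 3 Approximate Populations

### 3.1 Signatures

Let $M=\sum_{r=1}^k\binom nr$. For $y\in\mathbb R^n$, put $\chi_S(y)=\prod_{j\in S}y_j$.

**Definition 3** The *signature* of $y$ is $\tau(y)=(\chi_S(y))_{1\le|S|\le k}\in\mathbb R^M$. The signature of a distribution is the expected signature. That of a population, fractional or not, is the sum over its members. □

A blank member has signature $0$. Tables and signatures are related by
$$t(S)=2^{-|S|}\Big(t(\emptyset)+\sum_{\emptyset\ne T\subseteq S}\tau_T\Big).$$
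This invertible relation defines the signature $\tau(t)$ of any table. If two tables of the same size differ by at most $s$ in each entry, their signatures differ by at most $3^ks$ in each entry.

Let $\Lambda$ be the lattice of all $e\in\mathbb R^M$ such that $2^{-|S|}\sum_{\emptyset\ne T\subseteq S}e_T$ is an integer for every $S$. Two properties are immediate.

- **(L1)** If two integral tables have sizes congruent modulo $2^k$, their signatures differ by an element of $\Lambda$.
- **(L2)** If $e\in\Lambda$ vanishes on all nonempty proper subsets of $S$, then $e_S$ is a multiple of $2^{|S|}$.

Let $P$ be the convex hull of the signatures of types. It contains $\tau(y)$ for each $y\in[-1,1]^n$, since this is the signature of a product distribution. The *part of degree $r$* of a vector $e$, written $e^{(r)}$, keeps the coordinates with $|S|=r$ and sets the others to zero. Define
$$K=\{e:\ e^{(r)}\in P\text{ and }-e^{(r)}\in P\text{ for }r=1,\dots,k\}.$$
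The set $K$ is compact, convex and symmetric, and it lies in both $kP$ and $[-1,1]^M$. It is closed under multiplying each part by its own factor from $[-1,1]$.

We use the following published results.

- **(F1) Hypercontractivity** [20, Chapter 9]. If $f$ has degree at most $k$ on the uniform cube, then $\|f\|_1\ge3^{-k}\|f\|_2$ and $\Pr(|f|>s\|f\|_2)=O(\exp(-cs^{2/k}))$.
- **(F2) Matrix Chernoff bound** [25]. Let $\phi_1,\dots,\phi_\rho\in\{-1,1\}^d$ be independent with $\mathbb E\,\phi_i\phi_i^\top=I$, and let $\Sigma=\rho^{-1}\sum_i\phi_i\phi_i^\top$. Then $\Pr(\|\Sigma-I\|>s)\le2d\exp(-s^2\rho/(3d))$ for $0<s\le1$.
- **(F3) Banaszczyk's theorem** [3]. If a convex body has standard Gaussian measure at least $1/2$, then any finite list of vectors of Euclidean norm at most $1/5$ has a signed sum in the body.
- **(F4) Spencer's theorem, rounding form** [23, 18]. Let $A$ have $d$ rows, any number of columns, and entries in $[-1,1]$. For each $y$ with entries in $[-1,1]$ there is a sign vector $x$ with $\|A(x-y)\|_\infty=O(\sqrt d)$.
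- **(F5) Freedman's inequality** [11]. Suppose martingale differences are bounded by $b$ and their conditional variances sum to at most $v$. Their sum exceeds $s$ in absolute value with probability at most $2\exp(-s^2/(2v+bs))$.

**Lemma 1** $P$ contains the Euclidean ball of radius $3^{-k}/2$ about $0$.

*Proof.* For $a\in\mathbb R^M$, the function $f(x)=\langle a,\tau(x)\rangle$ has mean zero. By (F1), $\max f\ge\|f\|_1/2\ge3^{-k}\|a\|_2/2$. The claim follows by separation. □

### 3.2 Random Directions

In a random direction, $P$ extends almost $\sqrt n$ times further than Lemma 1 guarantees. Put $\kappa=n^{(k-1)/2}\ell^2$.

**Lemma 2** Let $z_1,\dots,z_\rho$ be independent uniform types, where $\rho\ge n^{k-1/2}$, and let $g=\rho^{-1/2}\sum_i\tau(z_i)$. Then $g\in\kappa K$ with probability $1-o(1)$, uniformly in $\rho$. Moreover, $\kappa K$ has standard Gaussian measure at least $1/2$.

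*Proof.* The second statement follows from the first by the central limit theorem as $\rho\to\infty$, because $\tau(z_i)$ has identity covariance and $K$ is closed.

For $r<k$ we have $\mathbb E\|g^{(r)}\|_2^2\le n^{k-1}$, so Lemma 1 and Markov's inequality handle $g^{(r)}$. It remains to consider $g^{(k)}$.

*The case $k=2$.* View $g^{(2)}$ as a symmetric matrix with zero diagonal. By (F2), its operator norm is at most $\ell\sqrt n$ except with negligible probability. It therefore suffices to show that every such matrix $A$ with $\|A\|\le1/2$ belongs to $P$.

We use Krivine's device [16]. The operator norm is submultiplicative for entrywise products. Hence the matrix $A'$ with entries $\sin(\pi A_{ij}/2)$ has norm at most $\sinh(\pi/4)<1$. The signs of a centered Gaussian vector with covariance $I+A'$ have means $0$ and correlations $(2/\pi)\arcsin A'_{ij}=A_{ij}$.

*The case $k\ge3$.* Choose a uniform subset $W\subseteq[n]$ and a uniform type $x$, independently of each other and of the $z_i$. Let $\phi(x)=(\chi_T(x))_T$, where $T$ ranges over the $(k-1)$-subsets of $[n]\setminus W$. For $j\in W$, put
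$$g_j=(g_{T\cup\{j\}})_T=\rho^{-1/2}\sum_i z_{ij}\,\phi(z_i).$$
Given $W$ and the coordinates of the $z_i$ outside $W$, the vectors $g_j$ are independent and centered. Their common covariance is $\Sigma=\rho^{-1}\sum_i\phi(z_i)\phi(z_i)^\top$. We always have $\|\Sigma\|\le n^{k-1}$, and by (F2) the event $\|\Sigma\|>2$ has negligible probability. Thus $\mathbb E\|\Sigma\|^a=O(1)$ for $a\le k$.

Fix $\beta=\pm\,\ell^{-1}n^{-(k-1)/2}$. Define
$$y_j=\beta\langle g_j,\phi(x)\rangle\quad(j\in W),\qquad y_j=x_j\quad(j\notin W),$$
and let $v=\mathbb E_x\,\tau(y)$. For a coordinate $S$, write $a=|S\cap W|$, $U=S\setminus W$ and $u=|U|$.

If $a=0$, then $v_S=0$. If $a=1$, then $v_S=\beta g^{(k)}_S$. If $a\ge2$, then
$$v_S=\beta^a\sum\prod_{j\in S\cap W}g_{T_j\cup\{j\}},$$
where the sum is over tuples $(T_j)$ whose symmetric difference is $U$.

In such a tuple, every element of $U$ occurs, and every other element occurs an even number of times. So there are $O(n^{(a(k-1)-u)/2})$ tuples, and none unless $u\equiv a(k-1)\pmod2$. The sum is a linear form in $\bigotimes_jg_j$, whose conditional covariance is $\Sigma^{\otimes a}$. Consequently
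$$\mathbb E\,v_S^2=O\big(\beta^{2a}n^{(a(k-1)-u)/2}\big).$$
Summing over the at most $n^{a+u}$ sets with given $a$ and $u$ gives
$$O\big(\ell^{-2a}\,n^{(u-a(k-3))/2}\big).$$
The exponent of $n$ is never positive. For $k\ge4$, we have $u\le k-2\le2(k-3)$. For $k=3$, the number $u$ is even and at most $1$. Thus the coordinates with $a\ge2$ have total expected square $O(\ell^{-4})$.

Let $\bar y=y$ if $y\in[-1,1]^n$, and $\bar y=0$ otherwise. Condition as above, and also on $x$. The $y_j$ with $j\in W$ are then independent sums of random signs, with variance at most $\|\Sigma\|/\ell^2$. By Hoeffding's inequality, $\bar y\ne y$ has negligible probability. Also $\mathbb E\,\chi_S(y)^2=O(1)$, so $\mathbb E\|\tau(y)-\tau(\bar y)\|_2$ is negligible by Cauchy–Schwarz.

A $k$-set meets $W$ in exactly one element with probability $k2^{-k}$. Therefore
$$\mathbb E_{W,x}\,\tau(\bar y)=k2^{-k}\beta g^{(k)}+w,\qquad\mathbb E\|w\|_2=O(\ell^{-2}).$$
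The left side belongs to $P$. By Lemma 1, so does $-w$ with probability $1-o(1)$. Their midpoint is $k2^{-k-1}\beta g^{(k)}$. Using both signs of $\beta$ completes the proof. □

### 3.3 Rounding

Put $\Gamma=10\sqrt M\,\kappa=O(n^{k-1/2}\ell^2)$.

**Lemma 3** Every fractional population $\nu$ has a selection $X$ with $\tau(\nu)-\tau(X)\in\Gamma K$.

*Proof.* We round one binary digit at a time, as in [18]. Suppose that all probabilities are multiples of $2^{-s}$, with $s\ge1$. Within each $\nu_i$, an even number of types have probability an odd multiple of $2^{-s}$. Pair these types.

For each pair $x,x'$, the vector $\tau(x)-\tau(x')$ has norm at most $2\sqrt M$. By (F3) and Lemma 2, these vectors have a signed sum in $\Gamma K$. Move mass $2^{-s}$ within each pair according to its sign. All probabilities become multiples of $2^{1-s}$, no support grows, and the signature moves by an element of $2^{-s}\Gamma K$. Repeat until $s=0$.

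Arbitrary distributions are limits of dyadic ones with the same supports. The general case follows because $K$ is closed and there are finitely many selections. □

The error in Lemma 3 may still be large. The next lemma cancels most of it. The idea is to repeat the rounding inside smaller and smaller cubes, and then return to actual types one predicate at a time.

**Lemma 4** Let $e\in\Gamma K$, and let $R\ge n^{k-1/2}\ell^4$ be an integer. Some population $Y$ of size $R$ satisfies $\|\tau(Y)-e\|_\infty=O(n^{(k-1)/2})$.

*Proof.* Let $\Psi_a$ multiply the part of degree $r$ by $a^r$, so that $\tau(ax)=\Psi_a\tau(x)$. Let $q=\lceil k2^k\Gamma\rceil$ and $e_0=e$.

Suppose $e_s\in\Psi_{2^{-s}}(\Gamma K)$. Then $e_s=\Psi_{2^{-s-1}}v$ for some $v\in2^k\Gamma K\subseteq qP$. Thus $v$ is the signature of a fractional population of size $q$. Lemma 3 gives types $x_1,\dots,x_q$ with
$$e_{s+1}:=e_s-\sum_i\tau(2^{-s-1}x_i)\in\Psi_{2^{-s-1}}(\Gamma K).$$
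After $\lceil\log_2\Gamma\rceil$ steps, every entry of the remainder is at most $1$ in absolute value. We have used $O(\Gamma\ell)$ points of $[-1,1]^n$, which is fewer than $R$. Add copies of the point $0$ until there are exactly $R$.

For $j=1,\dots,n$ in turn, round the $j$th coordinates of all these points to signs. Only the $O(n^{k-1})$ signature entries with $j\in S$ change. They are linear forms in the coordinates being rounded, with coefficients in $[-1,1]$. By (F4), we can keep each change within $O(n^{(k-1)/2})$. Each entry changes at most $k$ times. □

## 4 Exact Populations

### 4.1 Outline

It remains to remove an error of $O(n^{(k-1)/2})$ from every entry. We have fewer spare individuals than entries, so each individual must help to repair many entries. These repairs interfere with one another. We order the entries so that a repair never disturbs an earlier one, and we make its effect on later ones almost exactly zero on average.

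In this section $n$ is a power of two, and $B=n^{(k-1)/2}\ell^4$. Sections 4.2 and 4.3 prove the following.

**Lemma 5** There is a random population $Z$, of fixed size $O(n^{k-1/2}\ell^{\,k+6})$, with these properties.

i) With probability $1-o(1)$, $\tau(Z)\in\Gamma K$.

ii) Fix $e\in\Lambda$ with $\|e\|_\infty\le B/2$. With probability $1-o(1)$, uniformly in $e$, some population $Z'$ of the same size satisfies $\tau(Z')=\tau(Z)+e$. □

### 4.2 Classes, Units and Flips

Place the predicates at the leaves of a complete binary tree. List its internal nodes level by level, starting at the root. For a node $\omega$, let $V_\omega$ and $W_\omega$ be the sets of leaves below its two children. A set *branches* at $\omega$ if it meets both.

**Definition 4** The singletons form the first *class*; for it, put $r=1$ and $W=[n]$. For $2\le r\le k$, the class $(\omega,r)$ consists of the $r$-sets whose last branching node is $\omega$; for it, put $V=V_\omega$ and $W=W_\omega$. These classes follow the first, ordered by $\omega$ and then by $r$. Empty classes are discarded. □

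Every nonempty proper subset of a set lies in an earlier class than the set itself. A member of class $(\omega,r)$ has exactly one element in $V$ and one in $W$, since otherwise it would branch below $\omega$.

Fix a class. Let $\mathcal T$ consist of the sets with one element in $V$ and $r-2$ further elements outside $V\cup W$. For the first class, let $\mathcal T=\{\emptyset\}$. Each member of the class is $T\cup\{j\}$ for a unique $T\in\mathcal T$ and $j\in W$. Put
$$m=|\mathcal T|\le|W|\,n^{k-2}\le n^{k-1}.$$

**Definition 5** A *frame of breadth $\Delta$* consists of disjoint sets $D_1,\dots,D_r$. Here $D_r=W$. If $r\ge2$, then $D_1\subseteq V$, and $D_2,\dots,D_{r-1}$ lie outside $V\cup W$. The sets $D_1,\dots,D_{r-1}$ are chosen uniformly with prescribed sizes whose product is $\Delta$. A *transversal* consists of one element from each of these $r-1$ sets.

A *unit* has such a frame and an independent uniform *base* type $z$. Its members are the $2^{r-1}$ types obtained from $z$ by negating the coordinates in an even number of the sets $D_1,\dots,D_r$. A *flip at $j\in W$* negates $z_j$, and changes the members accordingly. □

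By symmetry, each $T\in\mathcal T$ is a transversal with probability $\Delta/m$. If $r\ge3$, at least $n/2$ predicates lie outside $V\cup W$. Hence there is a power of two $\Delta^*$, with $cm\le\Delta^*\le m$, such that every power of two up to $\Delta^*$ is a possible breadth.

Summing over the members of a unit shows that its signature at $S$ is
$$\begin{cases}2^{r-1}\chi_S(z)&\text{if }|S\cap D_1|,\dots,|S\cap D_r|\text{ all have the same parity},\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

It follows that *flips never affect an earlier class*. Indeed, suppose $r\ge2$ and a flip at $j$ changes entry $S$. Then $j\in S$. If $S$ has a second element in $W$, it branches below $\omega$. Otherwise, by (1), it meets every set of the frame. It then branches at $\omega$ and has at least $r$ elements. In particular, it is in the current class only if $S\setminus\{j\}$ is a transversal.

We now define $Z$. Each class has *stages* of breadths $\Delta^*,\Delta^*/2,\dots,2$, followed by $\lceil15k\ell\rceil$ stages of breadth $1$. Each stage has
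$$\rho=|W|\,\lceil n^{k-3/2}\ell^{\,k+4}\rceil$$
units. All units are independent, and $Z$ consists of all their members. There are $O(\ell)$ stages per class, and the sum of $|W|$ over the classes is $O(n\ell)$. This gives the size stated in Lemma 5.

*Proof of Lemma 5(i).* Number the members within each unit, and group the members of $Z$ by their number. This gives $2^{k-1}$ groups, each consisting of independent uniform types.

Every group has a member from each unit with $r=k$. The class $(\omega,k)$ is nonempty for each of the $n/2$ lowest internal nodes, so every group has size at least $n^{k-1/2}$. By Lemma 2, with probability $1-o(1)$,
$$\tau(Z)\in2^{k-1}\sqrt{|Z|}\,\kappa K.$$
This set lies in $\Gamma K$, because $|Z|=o(M)$. □

### 4.3 A Procedure for Exact Repair

For each class put $\lambda=B/\sqrt{\Delta^*}$ and $\alpha=\lambda m/\rho$. The choices above give
$$\lambda\ge\ell^4,\qquad\rho\alpha=O(Bn^{(k-1)/2}),\qquad\sqrt{|W|}\,\alpha=O(\ell^{-k}).\tag{2}$$

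**Algorithm 1** The inputs are $Z$ and $e$. The variable $e$ records the change of signature that is still required. Process the classes in order, and the stages of each class in order. At a stage of breadth $\Delta$, do the following.

1. Halt with failure if $e$ is nonzero on an earlier class, or if $|e_S|>\lambda\sqrt\Delta$ for some $S$ in the current class.

2. For each unit of the stage and each $j\in W$, define the functions
$$L_j(z)=\frac{m}{2^{r-1}\rho\Delta}\sum_T e_{T\cup\{j\}}\,\chi_T(z),\qquad H_j(z)=\sum_{i\in W,\ i<j}z_iL_i(z).$$
The first sum is over the transversals $T$ of the unit for which $T\cup\{j\}$ is in the current class. Call $j$ *safe at $z$* if $|L_i(z)|\le1/2$ and $|H_i(z)|\le1/2$ for all $i\in W$ with $i\le j$.

3. In each unit independently, visit the $j\in W$ in increasing order. Let $z$ be the current base. If $j$ is safe at $z$ and $z_jL_j(z)<0$, flip at $j$ with probability $|L_j(z)|/(1+H_j(z))$.

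4. Subtract from $e$ the total change of signature made in this stage. □

The denominator in Step 3 prevents flips at different predicates from creating a systematic joint effect. The next lemma makes this precise.

**Lemma 6** Condition on all earlier stages, and suppose Step 1 is passed.

i) Given the frame of a unit, it is flipped at any particular $j$ with probability at most $\alpha$.

ii) Up to a negligible error, the expected change of entry $S$ during the stage is $e_S$ if $S$ is in the current class, and $0$ otherwise.

*Proof.* The units of the stage are independent of all earlier stages. Fix the frame of one unit. By orthogonality and Step 1, $\|L_j\|_2\le\alpha$ and $\|H_j\|_2\le\sqrt{|W|}\,\alpha$. By (F1) and (2), every $j$ is safe at a uniform type, except with negligible probability.

We claim that, just before $j$ is visited, the base has density
$$1+\sum_{i\in W,\ i<j}z_iL_i(z)\,\mathbf 1[i\text{ is safe at }z]$$
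with respect to the uniform distribution. This is true initially. Neither this density, nor $L_j$, nor the safety of $j$ depends on $z_j$. Where $j$ is safe, the density equals $1+H_j(z)$. So Step 3 moves density exactly $|L_j|$ from the point with $z_jL_j<0$ to its neighbor with $z_jL_j>0$. This adds the next term and proves the claim.

The same calculation bounds the probability of a flip at $j$ by $\|L_j\|_1/2\le\alpha$. This is (i).

Let $h=\sum_{j\in W}z_jL_j$. By Cauchy–Schwarz, the final density differs negligibly from $1+h$ in $L^1$. The coefficient of $\chi_S$ in $h$ is $me_S/(2^{r-1}\rho\Delta)$ if $S=T\cup\{j\}$ is in the current class and $T$ is a transversal. All other coefficients vanish. Apply (1), average over the frame, and sum over the $\rho$ units to obtain (ii). □

*Proof of Lemma 5(ii).* We show that Algorithm 1 ends with $e=0$ with probability $1-o(1)$. After a failure, regard all further changes as zero. One unit changes any entry by at most $2^k$. There are three things to check.

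*First, each class starts within the required bound.* Fix $S$. Only $O(\ell^2)$ stages have a set $W$ that meets $S$. In such a stage, Lemma 6(i) bounds the sum of the variances of the units' changes to $S$ by $O(\rho\alpha)$. By (2), the total conditional variance is
$$O(\ell^2Bn^{(k-1)/2})=O(B^2/\ell^2).$$
Before the class of $S$ is reached, the conditional means have negligible sum. By (F5), the total change up to that time is at most $B/2$, except with negligible probability. So the class starts with $|e_S|\le B=\lambda\sqrt{\Delta^*}$.

*Second, each stage establishes the bound for the next.* Let $S=T\cup\{j\}$ be in the current class. A unit changes this entry only if $T$ is a transversal and $j$ is flipped. So the total change has variance $O(\rho\alpha\Delta/m)=O(\lambda\Delta)$, and its mean is $e_S$ up to a negligible error. By (F5), the new value satisfies $|e_S|\le\lambda\sqrt{\Delta/2}$ except with probability $O(e^{-c\lambda})$, which is negligible.

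*Third, the stages of breadth $1$ finish the class.* The vector $e$ stays in $\Lambda$ by (L1), and it vanishes on earlier classes. By (L2), $a=|e_S|/2^r$ is an integer.

At breadth $1$, each $L_j$ has at most one term. A flip that affects $S$ therefore occurs only when $e_S\chi_S(z)<0$, and it changes the entry by $2^r\operatorname{sign}(e_S)$. The number $J$ of such flips is binomial, with mean $a$ up to a negligible error. The new value of $a$ is $|a-J|$.

- If $a=0$, then $J=0$.
- If $a=1$, then $\mathbb E|a-J|=\mathbb EJ-1+2\Pr(J=0)\le2\exp(-1)+o(1)\le0.8$.
- If $a\ge2$, then $\mathbb E|a-J|\le\sqrt a+o(1)\le0.8a$.

Thus the expected sum of the $|e_S|$ over the class shrinks by a factor $0.8$ at each such stage, if failed runs are counted as zero. It starts below $n^{2k}$, so after $\lceil15k\ell\rceil$ stages it is below $n^{-2}$. The sum is an integer, so it is nonzero with probability at most $n^{-2}$.

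There are at most $kn$ classes, and polynomially many entries and stages. A union bound completes the proof. □

### 4.4 Assembling the Population

Lemma 5(ii) requires an error that is independent of $Z$. But $Z$ itself contributes to the error. We therefore use two independent copies, and let each repair the error left by the other.

*Proof of Theorem 1.* Add dummy predicates, independent and uniform in every member, until $n$ is a power of two. Extend $t$ by rounding the new expected counts to nearest integers. This at most doubles $n$. It thus suffices to prove the theorem when $n$ is a power of two and the number $R$ of blank members is at least a sufficiently large constant times $n^{k-1/2}\ell^{\,k+6}$.

Let $R_1$ be the least integer at least $n^{k-1/2}\ell^4$ such that $2^k$ divides $R_1+|Z|$. Apply Lemma 3 to the members of $\nu$ that are not blank. This gives a selection $X$ from them with $\tau(\nu)-\tau(X)\in\Gamma K$. Lemma 4 then gives a population $Y_0$ of size $R-2(R_1+|Z|)$ such that
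$$e_0=\tau(X)+\tau(Y_0)-\tau(t)$$
has entries $O(n^{(k-1)/2})$. By (L1), $e_0\in\Lambda$.

For each value of $Z$ with $\tau(Z)\in\Gamma K$, use Lemma 4 to fix a population $Y(Z)$ of size $R_1$ such that
$$e(Z)=\tau(Z)+\tau(Y(Z))$$
has entries $O(n^{(k-1)/2})$. By (L1), $e(Z)\in\Lambda$. For other values of $Z$, put $e(Z)=0$.

Let $Z_1,Z_2$ be independent copies of $Z$. Apply Lemma 5 to each copy, conditionally on the other. With probability $1-o(1)$, both signatures lie in $\Gamma K$, and there are populations $Z_1',Z_2'$ of the same size with
$$\tau(Z_1')=\tau(Z_1)-e_0-e(Z_2),\qquad\tau(Z_2')=\tau(Z_2)-e(Z_1).$$
Together, $X,Y_0,Y(Z_1),Y(Z_2),Z_1',Z_2'$ have size $N$ and signature $\tau(t)$. Hence their table is $t$. The individuals outside $X$ take the places of the blank members, for which every type is allowed. □

## 5 Tables without Populations

For the lower bound we construct about $n^k$ special types, called codewords, whose multiplicities can be read from the table. The table will force almost every individual to be close to a codeword. If the multiplicities are given suitable fractional parts, the spare individuals cannot make up the difference.

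### 5.1 Codewords

In this section truth values are written as $0$ and $1$. Let $m=4^s$ be the largest power of four with $4km\le n$. For $i=1,\dots,k$, take $m$ *main* predicates $x^i(u,v)$, indexed by $u,v\in\mathbb F_2^s$. For all $u,v$, consider the three parity checks
$$\begin{aligned}x^i(u,0)+x^i(v,0)+x^i(u+v,0)&\equiv0,\\ x^i(0,u)+x^i(0,v)+x^i(0,u+v)&\equiv0,\\ x^i(u,0)+x^i(0,v)+x^i(u,v)&\equiv0\pmod2.\end{aligned}$$
Give each check $p_1+p_2+p_3\equiv0$ its own auxiliary predicate $w$, and the penalty $(p_1+p_2+p_3-2w)^2$. This uses $4km$ predicates in all. Let $f$ be the sum of the penalties divided by $m$. Then $f$ has degree at most $2$, and $0\le f\le27k$. A violated check has penalty at least $1$.

**Definition 6** For $a=(a_1,\dots,a_k)\in(\mathbb F_2^{2s})^k$, the *codeword* indexed by $a$ is the type with $x^i(p)=a_i\cdot p$, with auxiliary predicates chosen so that $f=0$, and with all unused predicates false. □

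The all-false type is a codeword. For a type $x$, let $x^*$ be a codeword that is nearest to it on the main predicates. Let $d(x)$ be the number of main predicates on which they differ.

**Lemma 7** For every type $x$, we have $d(x)/m\le f(x)$.

*Proof.* We use the analysis in [5] of the linearity test of [6]. Suppose $b:\mathbb F_2^s\to\mathbb F_2$ violates a fraction $\varepsilon$ of the equations $b(u)+b(v)=b(u+v)$. The Fourier coefficients $\hat b(a)$ of $(-1)^b$ satisfy
$$1-2\varepsilon=\sum_a\hat b(a)^3\le\max_a\hat b(a).$$
So $b$ differs from some linear function on at most a fraction $\varepsilon$ of its arguments.

Apply this to $x^i(\cdot,0)$ and $x^i(0,\cdot)$, and add the two linear functions obtained. The sum agrees with $x^i(u,v)$ unless one of them is wrong there or the third check fails. So the relative distance is at most the sum of the three fractions of violated checks. Sum over $i$. □

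Let $\hat x^i\in\mathbb R^m$ be the vector of Fourier coefficients of $(-1)^{x^i}$, and put
$$\Phi(x)=\hat x^1\otimes\dots\otimes\hat x^k\in\mathbb R^{m^k}.$$
Each coordinate of $\Phi$ has degree at most $k$. Each $\Phi(x)$ is a unit vector, and the codewords map to the standard basis vectors. Let $Q$ be the convex hull of the vectors
$$\pm\Phi(x)\qquad\text{and}\qquad\frac{m}{d(x)}\big(\Phi(x)-\Phi(x^*)\big)\quad\text{for }d(x)>0.$$

**Lemma 8** For a standard Gaussian vector $g$, we have $\mathbb E\max_{q\in Q}\langle g,q\rangle=O(\sqrt{m\ln m})$.

*Proof.* There are at most $2^{km+1}$ vectors of the first kind, so they contribute $O(\sqrt m)$.

Suppose $d(x)=d\ge1$. Replacing the tensor factors one at a time and using Parseval's identity gives $\|\Phi(x)-\Phi(x^*)\|_2\le2\sqrt{kd/m}$. The corresponding vectors of the second kind thus have norm at most $2\sqrt{km/d}$, and there are at most $m^k(km)^d$ of them. The probability that some vector of the second kind has inner product above $y$ with $g$ is at most
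$$\sum_{d\ge1}m^k(km)^d\exp\!\Big(-\frac{y^2d}{8km}\Big).$$
Once $y$ exceeds a large constant times $\sqrt{m\ln m}$, this is at most $2\exp(-y^2/(16km))$. Integrating over $y$ gives the result. □

### 5.2 Fractional Multiplicities

*Proof of Theorem 2.* Let $b_0$ be a sufficiently large constant times $n^{k/2}$. For each $\theta\in[0,1]^{m^k}$ we construct an integral table $t_\theta$.

Choose an integer $p\ge0$ and a real $b\in[b_0,b_0+1)$ with
$$R+\sum_a\theta_a+p+b=N.$$
Combine $\mu$, weight $\theta_a$ on each codeword $a$, a further weight $p$ on the all-false type, and weight $b$ on the uniform distribution. Round the entries of the resulting table to nearest integers, and call the result $t_\theta$.

The rounding moves the signature by a vector of norm $O(n^{k/2})$. By Lemma 1 and the choice of $b_0$, this vector equals $b\,\tau(\sigma)$ for some distribution $\sigma$. So replacing the uniform distribution by $\sigma$ gives exactly $t_\theta$. Everything except $\mu$ has total weight $N-R$, and can be divided equally among $N-R$ members. Hence $t_\theta$ is the table of a fractional population that extends $\mu$.

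Suppose that, for every $\theta$, some population $X$ agrees with $t_\theta$ on all nonempty sets. The sum over $X$ of a polynomial of degree at most $k$ is then its weighted sum in the construction, plus $|X|-N$ times its value at the all-false type.

Apply this first to $f$, which vanishes on all codewords. By Lemma 7,
$$\sum_{x\in X}d(x)/m\le27k(R+b).$$
Next apply it to $\Phi$, which takes integer values on codewords. Writing $\Phi(\mu)$ and $\Phi(\sigma)$ for the expected sums, we get
$$\theta\equiv\sum_{x\in X}\big(\Phi(x)-\Phi(x^*)\big)-\Phi(\mu)-b\,\Phi(\sigma)\pmod{\mathbb Z^{m^k}}.$$
The right side belongs to $R'Q$, where $R'=(27k+1)(R+b_0+1)$.

Since $\theta$ was arbitrary, $R'Q$ contains a representative of every point of the unit torus. Its volume is therefore at least $1$. Urysohn's inequality [22] says that, among convex bodies of given volume, the Euclidean ball minimizes $\mathbb E\max_q\langle g,q\rangle$. For the ball of volume $1$ in dimension $m^k$, this expectation is at least $cm^k$. Lemma 8 now gives
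$$R'\ge c\,m^k/\sqrt{m\ln m}.$$
We have $m\ge n/(16k)$, and $b_0=o(n^{k-1/2}/\sqrt\ell)$ because $k\ge2$. Hence $R$ is at least a positive constant times $n^{k-1/2}/\sqrt\ell$. For smaller $R$, some $t_\theta$ has the required property. □

## 6 Consequences

Put $R^*=\lceil n^{k-1/2}\ell^{\,k+7}\rceil$. As before, $k$ is fixed and $n$ is large.

### 6.1 Herbrand Models

**Corollary 1** Let $\langle C,E\rangle$ be an empirical program in a language with $N$ constants. Suppose that each clause of $C$ is ground and mentions one constant, and that each clause of $E$ mentions at most $k$ predicate symbols. Assign to each constant a distribution on the types that $C$ allows for it, and suppose at least $R^*$ of these distributions are blank. Let $t$ be an integral table of size $N$ that satisfies $E$ and lies within $n^{(k-1)/2}$ of the expected table in every entry. Then $t$ is the table of a Herbrand model of $\langle C,E\rangle$.

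*Proof.* The selection given by Theorem 1 satisfies $C$, because each constant receives an allowed type. It satisfies $E$, because its table is $t$. □

### 6.2 Sizes of Models

A table $p$ of size $1$ has *margin* $\delta\in(0,1]$ if it is the table of a mixture that gives weight $\delta$ to the uniform distribution. A population of size $N$ can have frequencies $p$ only if $Np$ is integral.

**Corollary 2** If $p$ has margin $\delta$, $Np$ is integral and $N\ge R^*/\delta$, then some population has table $Np$. Conversely, suppose $N\ge2n^k$ and $\lceil\delta N\rceil\le c\,n^{k-1/2}/\sqrt\ell$, with $c$ as in Theorem 2. Then there is a table $p$ of margin $\delta$ such that $Np$ is integral but is not the table of a population.

*Proof.* If $\delta N\ge R^*$, take $R^*$ blank members and divide the remaining weight equally among the other members. Then apply Theorem 1. For the converse, apply Theorem 2 to $\lceil\delta N\rceil$ blank members. □

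Thus, when $\delta$ is at most a small constant times $1/\sqrt{n\ell}$, the size beyond which integrality is the only obstacle is $n^{k-1/2}/\delta$, up to logarithmic factors.

### 6.3 Hamming Distances

Call a semimetric $d$ on $n+1$ points *admissible* if it embeds isometrically in $L^1$, takes integer values, and gives every triangle an even perimeter. These are the classical necessary conditions for an isometric embedding in a hypercube [10]. Let $d+r$ be obtained by adding $r$ to all distances between distinct points.

**Corollary 3** If $r\ge n^{3/2}\ell^9$ is even, then $d+r$ embeds isometrically in a hypercube for every admissible $d$. There is $c>0$ such that, for each even $r$ with $0\le r\le c\,n^{3/2}/\sqrt\ell$, this fails for some admissible $d$.

*Proof.* Take $k=2$. Relate distances to the nonempty entries of a table by
$$d(0,i)=t(\{i\}),\qquad d(i,j)=t(\{i\})+t(\{j\})-2t(\{i,j\}).$$
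Under this standard correspondence [10], $L^1$ semimetrics come from nonnegative weightings of types, and hypercube semimetrics come from populations. The integrality and parity conditions say exactly that the entries are integers.

The all-false type contributes no distance, so the total weight can be raised to an integer. Finally, $2r$ blank members have an integral table and add $r$ to every distance. Apply Theorems 1 and 2. □

## 7 Related Work

The finite-population semantics and its integer program are due to Ng and Subrahmanian [19]. Chvátal [8] showed that recognizing the pairwise intersection counts of a family of sets is NP-complete. De Loera and Onn [9] and Sullivant [24] exhibit hardness and large integrality gaps for statistical tables. Koller and Megiddo [15] match prescribed probabilities on a small support, but with unequal real weights. Barak et al. [4] round a linear programming solution to a population that matches its marginals approximately. Pachet and Zucker [21] relax multi-way counts by maximum entropy.

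In algebraic language, integral tables that pass the linear test but have no population are the *holes* of a semigroup [14]. Its *conductor* consists of the tables of populations whose addition to any integral table in the cone gives the table of a population. Our theorems show that the least size of such a table is $n^{k-1/2}$, up to logarithmic factors.

General bounds for integer feasibility deep in a cone, such as that of Aliev and Henk [1], are at least exponential in $n$ here. An elementary argument gives $O(n^{2k})$. One rounds down a basic solution, and expresses the remainder by inclusion and exclusion through types with at most $k$ true predicates. The added population supplies the negative coefficients.

The closest exact existence theorem known to us is that of Kuperberg, Lovett and Peled [17]. It applies to highly symmetric targets and, for statistics of order $k$, gives populations of size $n^{O(k)}$. For the uniform table alone, codes give size $O(n^{\lfloor k/2\rfloor})$ [2]. Borst, Dadush and Mikulincer [7] use discrepancy to meet exact targets in integer programs with independent random columns. Theorem 1 needs no symmetry or randomness in the members that are not blank.

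Several of our ideas have earlier sources, beyond the results quoted in the proofs. Exchanging the even and odd halves of a cube goes back to the theory of integral designs [13]. Setting aside a random structure that removes errors in successive stages is the method of iterative absorption [12]. The volume argument of Section 5 is a relative of the determinant bound in [18].

## 8 Conclusions

For each fixed $k\ge2$, we have determined, up to logarithmic factors, how many spare individuals make linear consistency sufficient for an integral table to have a population. The number is $n^{k-1/2}$, for samples of any size.

Some questions remain. The logarithmic factors in our two bounds differ. For constant margin, we do not know whether the size bound in Corollary 2 is optimal. Corollary 1 does not cover universal clauses in the context, since these exclude blank members. Finally, our results concern existence, and we do not claim an efficient algorithm for finding the population.

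## References

[1] I. Aliev and M. Henk. Feasibility of integer knapsacks. *SIAM J. Optim.* 20, 2010.

[2] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.

[3] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures Algorithms* 12, 1998.

[4] B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry and K. Talwar. Privacy, accuracy, and consistency too. *PODS*, 2007.

[5] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi and M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inform. Theory* 42, 1996.

[6] M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* 47, 1993.

[7] S. Borst, D. Dadush and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. *SODA*, 2023.

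[8] V. Chvátal. Recognizing intersection patterns. *Ann. Discrete Math.* 8, 1980.

[9] J. De Loera and S. Onn. The complexity of three-way statistical tables. *SIAM J. Comput.* 33, 2004.

[10] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[11] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[12] S. Glock, D. Kühn, A. Lo and D. Osthus. The existence of designs via iterative absorption. *Mem. Amer. Math. Soc.* 284, 2023.

[13] J. Graver and W. Jurkat. The module structure of integral designs. *J. Combin. Theory Ser. A* 15, 1973.

[14] R. Hemmecke, A. Takemura and R. Yoshida. Computing holes in semi-groups and its applications to transportation problems. *Contrib. Discrete Math.* 4, 2009.

[15] D. Koller and N. Megiddo. Constructing small sample spaces satisfying given constraints. *SIAM J. Discrete Math.* 7, 1994.

[16] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31, 1979.

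[17] G. Kuperberg, S. Lovett and R. Peled. Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal.* 27, 2017.

[18] L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 1986.

[19] R. T. Ng and V. S. Subrahmanian. Empirical probabilities in monadic deductive databases. *UAI*, 1992.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] F. Pachet and J.-D. Zucker. Maximum entropy relaxation of multi-way cardinality constraints for synthetic population generation. arXiv:2603.22558, 2026.

[22] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[23] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289, 1985.

[24] S. Sullivant. Small contingency tables with large gaps. *SIAM J. Discrete Math.* 18, 2005.

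[25] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
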